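# When Can Data Replace the Solver? Lower Bounds for Differential Equation-Constrained Regression with Sparse Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differential equation-constrained local regression is intended for sparse designs, and it avoids solving the equation. This paper studies how far these two aims are compatible. The regression function solves $g'=F(x,g)$ in $\mathbb R^d$, the errors are Gaussian, and $F$ ranges over a Hölder ball of smoothness $s\ge1$ and is accessed through point evaluations. Suppose that all evaluation points must be chosen in one batch, from the data and random numbers. For every fixed design, we determine up to logarithmic factors how many evaluations are needed for a given order of minimax pointwise risk.

At the sparse end of a Beta$(\alpha,1)$ quantile design, $\alpha\ge1$, an estimator that may step through the equation needs order $n^{1/(2s+1)}$ evaluations to reach the parametric rate. One batch achieves this exponent for scalar equations if and only if $\alpha\le 2s^2+3s+2$. It does so in every dimension if and only if $2s^2\ge\max(3,\alpha)$. For Lipschitz systems with equally spaced data, the one-batch exponent is $\max(1/3,d/10)$.

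## 1 Introduction

Regression curves in growth studies are often known to satisfy a differential equation (DE). One way to use this knowledge is to solve the DE numerically and fit the solution. Another is to smooth the data and consult the DE only where the smoother places the curve. In the second approach, no evaluation of the DE has to wait for another.

Ding and Wu (2014) built DE constraints into local polynomial fitting. Gugushvili and Klaassen (2012) and Hall and Ma (2014) used smoothing in place of integration to estimate parameters. Ge and Braun (2025) studied the DE1-$k$ estimator, in which a first-order DE reduces a local polynomial of degree $k$ to one parameter. They emphasize that it copes with sparse designs and that the DE need not be solved. For odd $k$ and a positive design density, their formulas give mean squared error of order $n^{-(2k+2)/(2k+3)}$. Ge and Braun (2026) extend the analysis to nonlinear DEs. Neither paper gives a lower bound.

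The minimax results of Zhu and Mirzaei (2020) and Doumèche (2026) for regression under DE constraints do not count evaluations of the equation. Xue, Miao and Wu (2010) give solver step sizes that suffice to make numerical error statistically negligible.

Evaluations have been counted for initial value problems without data. With $m$ sequential evaluations, the optimal randomized error has order $m^{-s-1/2}$ (Kacewicz, 2006; Heinrich and Milla, 2008; Daun, 2011). Kacewicz (2017) found the much slower, dimension-dependent rate for deterministic methods whose evaluation points are fixed in advance.

Data tell us roughly where the solution lies, so they may do the job that stepping does in a solver. The main result of this paper, Theorem 2, determines for every fixed design how much of that job they can do.

### 1.1 The Regression Model

We observe
$$y_i=g(x_i)+\varepsilon_i\in\mathbb R^d,\quad i=1,\dots,n,\qquad\text{where } g'(x)=F(x,g(x))\text{ on }[0,1], \tag{1}$$
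and estimate $g(x_0)$ at a given $x_0\in[0,1]$. Ge and Braun consider $d=1$.

For real $s\ge1$, let $\|\cdot\|_s$ denote the Hölder norm. It is the largest of the supremum norms of the derivatives of orders $0,\dots,\lceil s\rceil-1$ and of the Hölder constants, with exponent $s+1-\lceil s\rceil$, of the highest derivatives. The case $s=1$ describes bounded Lipschitz functions.

### 1.2 Sequential and One-Batch Estimators

An *evaluation* at $p=(x,z)$ returns the Taylor polynomial $T_p$ of $F$ at $p$ of degree $\lceil s\rceil-1$. For $s=k$, it supplies the derivatives that DE1-$k$ uses. An estimator learns about $F$ only through the data and evaluations. It may use random numbers, and other computation is free.

A *sequential* estimator may choose each evaluation point after seeing the earlier answers, as a solver does. A *one-batch* estimator chooses all its points after seeing the data but before seeing any answer. Any method that evaluates $F$ at finitely many points on or around a preliminary smoother is of the second kind.

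### 1.3 An Illustration with Sparse Design

Take a scalar Lipschitz DE, the design $x_i=(i/n)^{1/\alpha}$, and $x_0=0$. The design becomes sparser near $x_0$ as $\alpha\ge1$ grows. A sequential estimator needs order $n^{1/3}$ evaluations to achieve risk $O(1/n)$, whatever $\alpha$ is.

For $\alpha<7$, one batch of the same order suffices. For $\alpha>7$, every one-batch estimator needs a larger power of $n$, and the exponent tends to $2/3$ as $\alpha\to\infty$.

### 1.4 Outline

Section 2 constructs the estimators. Section 3 states the minimax results, and Section 4 applies them to further designs. Section 5 discusses their scope. The proofs are in Appendix A.

## 2 DE-Constrained Running Means

Fix a positive integer $N$. The *sides* of $x_0$ are $[0,x_0]$ and $[x_0,1]$. If a side contains at least $N$ design points, its *window* $W$ is the shortest closed subinterval with endpoint $x_0$ that contains at least $N$ of them. Write $H$ for the length of $W$.

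We describe the method for $W=[x_0-H,x_0]$. The other side is treated by reflection. Retain the $N$ design points of $W$ nearest to $x_0$. Take a grid $x_0-H=\tau_0<\dots<\tau_{\bar q}=x_0$ containing them, with steps $\Delta_q=\tau_{q+1}-\tau_q\le\Delta$. Let $n_q\ge1$ count the retained points in $[\tau_0,\tau_q]$. Starting from the mean $z_0$ of the retained responses at $\tau_0$, compute
$$n_{q+1}z_{q+1}=n_q(z_q+\Delta_qG_q)+\sum_{\text{retained }x_i=\tau_{q+1}}y_i, \tag{2}$$
and report $z_{\bar q}$.

As in DE1-$k$, the only local parameter is the value of the curve. The choice $G_q=0$ gives a local constant estimator. The choice $G_q=F(\tau_q,z_q)$ carries the running mean along the DE, but costs one evaluation per step.

To save evaluations, choose a closed ball $\mathcal B_q$ in which $g(\tau_q)$ is expected to lie, and let $\Pi_q$ be the projection onto it. Let $A_0,\dots,A_{j_*}$ be increasingly accurate approximations of $F(\tau_q,\cdot)$ on $\mathcal B_q$. Set
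$$G_q=A_0(\Pi_qz_q)+\sum_{j=1}^{j_*}\frac{B_{qj}}{\mu_j\Delta_q}\,(A_j-A_{j-1})(\Pi_qz_q). \tag{3}$$
The coins $B_{qj}$ are independent Bernoulli variables with means $\mu_j\Delta_q$, independent of the data. The quantities $A_j$, $\mu_j$ and $j_*$ may depend on $q$. A correction term requires evaluations only when its coin equals one. We take $\Delta\le 1/(4n)$, and small enough that all coin means are at most one.

Formula (3) is a multilevel Monte Carlo estimate (Heinrich and Sindambiwe, 1999; Giles, 2008), with levels randomized in the spirit of Rhee and Glynn (2015). The balls, approximations and rates are specified in Appendix A.

## 3 Minimax Properties

We make the following assumptions for model (1).

(I) The design $x_1,\dots,x_n\in[0,1]$ is fixed and arbitrary, with repetitions allowed, and $n\ge3$.

(II) $\|F\|_s\le L$ on $[0,1]\times\mathbb R^d$, and $|g(0)|\le L$.

(III) The errors are independent $N(0,\sigma^2I_d)$, with $\sigma>0$.

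Positive constants $c,C$ depend only on $s,d,L,\sigma$, which are regarded as known. Define
$$R_m^{\rm seq}=\inf_{\hat g}\ \sup_{(F,g)}\ \mathrm E|\hat g(x_0)-g(x_0)|^2 .$$
The infimum is over sequential estimators making at most $m$ evaluations, and the supremum is over pairs satisfying (1) and (II). Define $R_m^{\rm bat}$ in the same way for one-batch estimators.

### 3.1 Sequential Evaluations

The first theorem provides the benchmark. Let $h_N$ be the distance from $x_0$ to its $N$th nearest design point.

**Theorem 1 (Sequential Risk).** Under (I)–(III), for every $m\ge1$,
$$R_m^{\rm seq}\asymp\min_{1\le N\le n}\left\{\frac1N+\frac{h_N^{2s+2}}{m^{2s+1}}\right\},$$
with constants depending only on $s,d,L,\sigma$.

**Remark** (Application to DE1-$k$). The lower bound uses only linear equations $g'=b(x)$ with $b$ vanishing near $x_0$. An estimator that consults $F$ only on the line $x=x_0$ learns nothing from it on this family, so its maximal risk is at least $cR_1^{\rm seq}$. This covers DE1-$k$ with any degree, kernel and data-based bandwidth.

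For $x_i=i/n$, Theorem 1 gives
$$R_m^{\rm seq}\asymp n^{-1}+n^{-(2s+2)/(2s+3)}\,m^{-(2s+1)/(2s+3)} .$$
For odd $s=k$, the rate obtained by Ge and Braun therefore cannot be improved over class (II) with a bounded number of evaluations.

### 3.2 One Batch of Evaluations

The one-batch cost depends on the design through more than the distances $h_N$. Call a scalar function $v$ on $[0,1]$ *admissible* if $\|v\|_{s+1}\le1$ and $\sum_iv(x_i)^2\le1$. Put
$$\rho(x)=\sup\{|v(x)|:\ v\text{ admissible}\}.$$
This is the modulus of continuity of Donoho (1994). It measures how well smoothing alone locates $g(x)$.

Fix $N$, put $t_*=N^{-1/(2s+2)}$, and let
$$Q(t,r)=\begin{cases} r^d\,t\,(Nt)^{(d+1)/(2s+1)}, & d\le 2s,\\[2pt] r^d\,(Nt^2)^{d/(2s)}, & d>2s.\end{cases}$$
For a window $W$ of length $H$, define
$$M_W=(NH^{2s+2})^{1/(2s+1)},\qquad Q_W=\sup\big\{Q(t,r):\ r>0,\ t_*\le t\le|\{x\in W:\rho(x)\ge r\}|\big\}, \tag{4}$$
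where $|\cdot|$ is Lebesgue measure and $\sup\emptyset=0$. The term $M_W$ is the cost already present in Theorem 1. The term $Q_W$ is the cost of not knowing where to evaluate.

**Theorem 2 (One-Batch Cost for Every Design).** Assume (I)–(III), and let $1\le N\le n/2$, so that at least one window exists. There are positive constants $c_*,c,C$, depending only on $s,d,L,\sigma$, such that the following hold.

(a) If $m\ge C\{M_W+(\log n)^{2d+4}(1+Q_W)\}$ for some window $W$, then $R_m^{\rm bat}\le C/N$.

(b) If $1\le m\le c_*\{M_W+(\log n)^{-d/2}Q_W\}$ for every window $W$, then $R_m^{\rm bat}\ge c/N$.

**Remark** (Interpretation of Theorem 2). Let $d=1$ and $H\ge t_*$, and write $\ell=H/M_W$ for the step length of the sequential method. Then
$$\frac{Q_W}{M_W}=\frac1\ell\,\sup\, r\,(t/H)^{1/p},\qquad p=\frac{2s+1}{2s+3},$$
where the supremum is over the pairs in (4). It is a weak-$L^p$ average of $\rho$ over the window. Up to logarithms, the data can replace the solver exactly when this average smoothing error is no larger than the solver's step.

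### 3.3 The Cost of the Parametric Rate

For a sequence of designs, let $e_{\rm seq}$ be the infimum of those $e\ge0$ for which $m=\lceil n^e\rceil$ gives $R_m^{\rm seq}=O(1/n)$. Define $e_{\rm bat}$ likewise.

**Corollary 1 (Sparsity and Dimension Thresholds).** Assume (II) and (III). Let $x_i=(i/n)^{1/\alpha}$ with $\alpha\ge1$ fixed, and let $x_0=0$. Then $e_{\rm seq}=1/(2s+1)$. For $d\le2s$,
$$e_{\rm bat}=\frac1{2s+1}\left\{1+\frac{d\,(\alpha-\alpha_*)_+}{2s+2+\alpha}\right\},\qquad \alpha_*=2s^2+s+\frac{2s+2}{d}, \tag{5}$$
and when $\alpha<\alpha_*$, one batch of $O(n^{1/(2s+1)})$ evaluations suffices. For $d>2s$,
$$e_{\rm bat}=\max\left\{\frac1{2s+1},\ \ \frac d{2s}\cdot\frac{3-2s^2}{2s+3},\ \ \frac d{2s}\cdot\frac{\alpha-2s^2}{2s+2+\alpha}\right\}. \tag{6}$$
Consequently, $e_{\rm bat}=e_{\rm seq}$ for every $d$ if and only if $2s^2\ge\max(3,\alpha)$. Otherwise $e_{\rm bat}$ grows linearly with $d$.

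Table 1 compares the exponents for Lipschitz equations.

| Estimator | $\alpha=1$ | $\alpha=5$ | $\alpha=18$ |
|---|---|---|---|
| Sequential, any $d$ | $1/3$ | $1/3$ | $1/3$ |
| One batch, $d=1$ | $1/3$ | $1/3$ | $1/2$ |
| One batch, $d=2$ | $1/3$ | $1/3$ | $8/11$ |
| One batch, $d=3$ | $1/3$ | $1/2$ | $12/11$ |
| One batch, $d\ge4$ | $d/10$ | $d/6$ | $4d/11$ |

*Table 1. Exponent of $n$ in the number of evaluations needed for risk $O(1/n)$ at $x_0=0$, for $s=1$ and the Beta$(\alpha,1)$ quantile design.*

## 4 Other Sparse Designs

Write $e_\infty=\max\{(d+1)/(2s+1),\,d/(2s)\}$. In both examples below, $e_{\rm seq}=1/(2s+1)$.

**Example 1. Replicated Measurement Times**

Growth experiments often take many measurements on a few days. Suppose that each time $j/K$, $j=1,\dots,K$, carries between $n/(2K)$ and $2n/K$ of the $n$ observations, and that no other times are used. Let $K\asymp n^\gamma$ with $0<\gamma<1/(2s+3)$. Then, at any $x_0$,
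$$e_{\rm bat}=\max\{1/(2s+1),\ e_\infty-\gamma d(s+1)\}.$$
For a scalar Lipschitz equation, one batch matches the sequential exponent exactly when $\gamma\ge1/6$.

**Example 2. A Gap in the Design**

Suppose that a fixed neighborhood of $x_0$ contains no design point. Then $e_{\rm bat}=e_\infty$, which is the limit of Corollary 1 as $\alpha\to\infty$. Also, $R_1^{\rm seq}$ is bounded away from zero. Hence DE1-$k$ is not uniformly consistent over class (II) inside the gap, however its degree grows.

## 5 Discussion

When the design locates the curve well, one batch of evaluations is as effective as a solver. Severe sparsity removes this property, and so does high dimension when $s<\sqrt{3/2}$. In these cases the loss is a power of $n$, and no choice of smoother or evaluation points avoids it.

The lower bounds are worst-case statements over a class of non-autonomous equations. They do not restrict an estimator built for one explicit formula, such as $g'=\lambda g$. The upper bounds charge only for evaluations of $F$: the one-batch estimator still runs recursion (2), but on stored answers. Its practical performance has not been studied here. The exact logarithmic factors in Theorem 2, and the effect of a misspecified DE, remain to be determined.

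## Appendix A. Proofs

Under (II), $F$ is Lipschitz, $|g'|\le L$ and $|g|\le2L$. Differentiating (1) gives $\|g\|_{s+1}\le C$. Taylor's theorem gives
$$|F(p')-T_p(p')|\le C|p'-p|^s. \tag{7}$$
We also use the discrete Gronwall inequality. If nonnegative numbers satisfy $X_q\le Y_q+C\sum_{p<q}\Delta_pX_p$, with $\sum_p\Delta_p\le1$, then $X_q\le Y_q+Ce^C\sum_{p<q}\Delta_pY_p$.

In our constructions, the number of evaluations is bounded by a function of the coins alone. If this function has mean $\bar m$, we condition the coins on its being at most $2\bar m$. That event has probability at least $1/2$, so the risk at most doubles. It therefore suffices to bound the expected number of evaluations.

### A.1 Two Lemmas

**Lemma 1 (Error of the Running Mean).** Fix the data, and suppose that the balls and approximations in (3) do not depend on the coins. Put $D_q=\operatorname{dist}(g(\tau_q),\mathcal B_q)$. Suppose that, on $\mathcal B_q$,
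$$|A_{j_*}-F(\tau_q,\cdot)|\le\beta_q,\qquad \sum_j|A_j-A_{j-1}|^2/\mu_j\le V_q .$$
Then the root mean square of $z_{\bar q}-g(x_0)$ over the coins is at most
$$C\Big\{Z+\Delta+\sum_q\Delta_q\Big(\beta_q+\frac{n_q}{N}D_q\Big)+\Big(\sum_q\Delta_qV_q\Big)^{1/2}\Big\},$$
where $Z$ depends only on the errors and $\mathrm EZ^2\le C/N$.

*Proof.* Put $S_q=n_q\{z_q-g(\tau_q)\}$, and let $E_q$ be the sum of the retained errors up to $\tau_q$. Summing (2) gives
$$S_q=E_q+\sum_{p<q}n_p\Delta_p\{G_p-F(\tau_p,g(\tau_p))+O(\Delta)\}.$$
Given the coins of earlier steps, $G_p$ has mean $A_{j_*}(\Pi_pz_p)$ and total variance at most $V_p/\Delta_p$. The centered terms form a martingale, whose root mean square is at most $N(\sum_p\Delta_pV_p)^{1/2}$. Since $\Pi_p$ is a contraction,
$$n_p|F(\tau_p,\Pi_pz_p)-F(\tau_p,g(\tau_p))|\le C(|S_p|+n_pD_p).$$
Apply Minkowski's inequality, and then Gronwall's inequality to the root mean squares of the $S_q$. Dividing by $n_{\bar q}=N$ gives the bound, with $Z=N^{-1}(|E_{\bar q}|+\sum_q\Delta_q|E_q|)$. Finally, $\mathrm E|E_q|^2\le d\sigma^2N$. ∎

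Both lower bounds use bumps with random signs, an idea due to Bakhvalov (1959). Here the signs must also be hidden from the data.

Let $0<\delta\le1$ and $0<\kappa\le\min(1,\sigma/16)$. Suppose that each side of $x_0$ is of one of two kinds.

- A *free* side contains at most $\delta^{-2}$ design points.
- A *signed* side has an interval $W$ with endpoint $x_0$ that contains at most $\delta^{-2}$ design points once its far end is removed. It also has smooth functions $\phi_1,\dots,\phi_J\ge0$, with disjoint supports in the interior of $W$ and $\int\phi_j=\delta/\sqrt J$. Here $J$ is a perfect square, which may depend on the side.

Draw $\vartheta$ uniformly from $\{-1,1\}$. Given $\vartheta$, and independently on each signed side, draw $(\theta_j)$ uniformly among the sign vectors with sum $\vartheta\sqrt J$. Define
$$u(x)=\kappa\sum_j\theta_j\int_0^x\phi_j\quad\text{on a signed left side},\qquad u(x)=\kappa\sum_j\theta_j\int_x^1\phi_j\quad\text{on a signed right side},$$
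and $u=\kappa\vartheta\delta$ on a free side. Then $u$ is smooth, equals $\kappa\vartheta\delta$ near $x_0$, and vanishes at and beyond the far end of each $W$.

Let $g_0$ be a random curve independent of the signs, and let $\mathbf e$ be the first unit vector of $\mathbb R^d$. On each signed side, let $\Psi$ be a smooth function on $\mathbb R^d$ that equals one at every possible value of $u(x)\mathbf e$ on that side. Put
$$g=g_0+u\mathbf e,\qquad F(x,z)=g_0'(x)+u'(x)\,\Psi(z-g_0(x))\,\mathbf e . \tag{8}$$
Then $g'=F(x,g)$. An evaluation *hits* index $j$ if its point lies in the support of $\phi_j(x)\Psi(z-g_0(x))$.

**Lemma 2 (Hidden Signs).** Suppose that (8) satisfies (II) with probability at least $15/16$. Run an estimator with this $F$, but on the data $y_i^0=g_0(x_i)+\varepsilon_i$. Suppose that, with probability at least $15/16$, it makes at most $J/500$ hits on each signed side. Then its maximal risk in model (1) is at least $\kappa^2\delta^2/4$.

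*Proof.* Use the sign of the first coordinate of $\hat g(x_0)-g_0(x_0)$ as a guess of $\vartheta$.

Consider first the data $y^0$, and reveal $g_0$ to the estimator. An evaluation then carries no information beyond the sign of the index it hits, if any. Given $\vartheta$ and the past, the unrevealed signs are uniformly arranged. The newly revealed signs can therefore be generated as successive draws without replacement, one sequence for each side.

Compare the first $\lfloor J/500\rfloor$ draws under $\vartheta=1$ and $\vartheta=-1$. There are none unless $J\ge500$. In that case, at each draw, the two conditional probabilities of a plus sign lie in $[1/4,3/4]$ and differ by at most $8/(7\sqrt J)$. Each draw thus contributes at most $7/J$ to the Kullback–Leibler divergence. The total over both sides is at most $14/500$, so by Pinsker's inequality the total variation distance is at most $1/8$. Allowing for the event of too many hits, the guess is wrong with probability at least $7/16-1/16$.

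Now restore the true data. Since $(\sum_j\theta_j)^2=J$, exchangeability shows that distinct signs on a side are uncorrelated. Hence $\mathrm Eu(x)^2\le\kappa^2\delta^2$ and $\mathrm E\sum_iu(x_i)^2\le2\kappa^2$. The divergence between the joint laws of $(g_0,\vartheta,\theta,y)$ and $(g_0,\vartheta,\theta,y^0)$ is at most $\kappa^2/\sigma^2$. Their total variation distance is therefore at most $1/16$.

Thus, with probability at least $1/4$, assumption (II) holds and the guess is wrong. On this event, $|\hat g(x_0)-g(x_0)|\ge\kappa\delta$. ∎

The *plain construction* on an interval of length $H$ takes $\Psi=1$. It divides the interval into $J$ equal parts, and takes $\phi_j$ to be a rescaled fixed bump on the $j$th part. Scaling gives, on that side,
$$\|u'\|_s\le C\kappa\,\delta\,J^{s+1/2}H^{-s-1}. \tag{9}$$

### A.2 Proof of Theorem 1

**Upper bound.** At least half of the $N$ nearest design points lie on one side. It therefore suffices to achieve risk $C(N^{-1}+H^{2s+2}m^{-2s-1})$ from a window of length $H$ with $N$ retained points. If $H=0$, take their mean.

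Otherwise divide $W$ into $M=\max(1,\lfloor m/4\rfloor)$ cells of length $\ell=H/M$, with left ends $\omega_0,\dots,\omega_{M-1}$. Let $\nu_j$ count the retained points in cells $0,\dots,j$, and let $E_j'$ be the sum of their errors. Let $\zeta_0$ be the mean retained response in cell $0$, and put
$$\nu_{j+1}\zeta_{j+1}=\nu_j\{\zeta_j+\ell F(\omega_j,\zeta_j)\}+\sum_{\text{retained }x_i\text{ in cell }j+1}y_i .$$
As in Lemma 1, $U_j=\nu_j\{\zeta_j-g(\omega_j)\}$ satisfies
$$|U_j|\le|E_j'|+C\nu_j\ell+C\ell\sum_{p<j}|U_p| .$$
Since $\nu_j$ is nondecreasing, Gronwall's inequality gives $|U_j|\le C_1\nu_j\ell+Z_j$, with $Z_j\ge0$ and $\mathrm EZ_j^2\le CN$.

For $\tau_q$ in cell $j$, let $\mathcal B_q$ have center $\zeta_j$ and radius $(C_1+L)\ell$. Then $n_qD_q\le Z_j$, so the $D_q$ term in Lemma 1 has mean square at most $C/N$. Take $A_0=T_{(\omega_j,\zeta_j)}(\tau_q,\cdot)$. By (7), its error on $\mathcal B_q$ is at most $C\ell^s$.

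If $m\le3$, use $j_*=0$. Lemma 1 gives risk $C(N^{-1}+H^{2s+2})$ with a single evaluation.

If $m\ge4$, use $j_*=1$, $A_1=F(\tau_q,\cdot)$ and $\mu_1=1/\ell$. Then $\beta_q=0$ and $V_q\le C\ell^{2s+1}$. The risk is at most $C(N^{-1}+H\ell^{2s+1})$, and the expected number of evaluations is at most $2M\le m/2$.

**Lower bound.** Put
$$\delta^2=\min_N\max\{N^{-1},\,h_N^{2s+2}m^{-2s-1}\},\qquad H^{2s+2}=\delta^2m^{2s+1}.$$
If $h_N<H$, then $N^{-1}\ge\delta^2$. So at most $\delta^{-2}$ design points lie at distance less than $H$ from $x_0$.

Declare a side free if its length is less than $H$. On any other side, use the plain construction on the interval of length $H$ adjoining $x_0$, with $J=(23\lceil\sqrt m\rceil)^2$. Take $g_0=0$. Since $J\le Cm$, (9) shows that (II) holds for a small constant $\kappa$. Since $m\le J/500$, Lemma 2 gives $R_m^{\rm seq}\ge c\delta^2$. ∎

### A.3 Proof of Theorem 2

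The function $\rho$ is 1-Lipschitz, and $n^{-1/2}\le\rho\le1$, since the constant $n^{-1/2}$ is admissible. Write $\delta=N^{-1/2}$ and
$$a(t)=(Nt^2)^{-1/(2s)},\qquad b(t)=(Nt)^{-1/(2s+1)},\qquad \Gamma(t,r,\eta)=Nt^2\eta^{2s}(r/\eta)^d .$$
For $t\ge t_*$ we have $a(t)\le b(t)\le t$. Because $\Gamma$ is proportional to $\eta^{2s-d}$,
$$Q(t,r)=\max_{a(t)\le\eta\le b(t)}\Gamma(t,r,\eta). \tag{10}$$
Direct calculation also gives
$$\Gamma(t,r,b(t))=\frac t{b(t)}\Big(\frac r{b(t)}\Big)^d,\qquad Q(t_*,r)=\Big(\frac r{t_*}\Big)^d,\qquad M_W=\frac H{b(H)} .$$

#### Part (a)

If $H<t_*$, the estimator with at most one evaluation in Section A.2 has risk at most $C/N$. Assume $H\ge t_*$, and put $\ell=b(H)$.

*Step 1: a pilot curve.* For every scalar $v$,
$$|v(x)|\le\rho(x)\max\Big\{\|v\|_{s+1},\Big(\sum_iv(x_i)^2\Big)^{1/2}\Big\}.$$
Apply the Hahn–Banach theorem in the product of the Hölder space and $\mathbb R^n$, with the maximum norm. It yields weights $w\in\mathbb R^n$ such that $|w|\le\rho(x)$ and
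$$\Big|v(x)-\sum_iw_iv(x_i)\Big|\le\rho(x)\|v\|_{s+1}\quad\text{for all }v .$$
Define $\tilde g(x)=\sum_iw_iy_i$ at the points $x=j/n$, and extend $\tilde g$ by using the nearest such point. Gaussian tail bounds, together with $\rho\ge n^{-1/2}$ and the Lipschitz bounds on $\rho$ and $g$, give
$$|\tilde g(x)-g(x)|\le\Lambda\rho(x)\quad\text{for all }x,\qquad \Lambda=C_0\log n\ge1, \tag{11}$$
with probability at least $1-1/n$, for a suitable constant $C_0$.

We project the final estimate onto $\{|z|\le2L\}$. Failure of (11) then contributes at most $C/n$ to the risk. The error bounds below assume (11).

*Step 2: classes of steps.* The *class* of step $q$ is the number $r\in\{1,1/2,1/4,\dots\}$ with $r/2<\rho(\tau_q)\le r$. There are at most $C\log n$ nonempty classes. For each, put
$$\bar r=\Lambda r,\qquad W_r=\{x\in W:\rho(x)\ge r/4\},\qquad t=\max(t_*,|W_r|),\qquad a=a(t),\qquad b=b(t)\ge\ell .$$
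Let $\mathcal B_q$ have center $\tilde g(\tau_q)$ and radius $\bar r$. Then $D_q=0$.

Every point of $W$ within $r/4$ of a class-$r$ grid point lies in $W_r$. The steps of class $r$ therefore have total length at most $t$. Moreover,
$$Q(t,r)\le4^d(1+Q_W). \tag{12}$$
If $|W_r|\ge t_*$, this follows from (4). Otherwise $\min(H,r/4)\le|W_r|<t_*\le H$, so $r<4t_*$ and $Q(t_*,r)\le4^d$.

*Step 3: the approximation $A_0$.* Divide $W$ into $\lceil H/\ell\rceil$ equal cells. In each, evaluate $F$ at $(x^*,\tilde g(x^*))$, where $x^*$ minimizes $\rho$ on the closed cell. This costs at most $2M_W$ evaluations in all. For a class with $\bar r\le b$, let $A_0$ be the Taylor polynomial from the cell containing $\tau_q$. For $z\in\mathcal B_q$ we have $|z-\tilde g(x^*)|\le3\bar r+L\ell$, so the error of $A_0$ is at most $C(\ell+\bar r)^s$.

For a class with $\bar r>b$, divide $W$ instead into equal cells of length between $b/(8\Lambda)$ and $b/(4\Lambda)$. This length is less than $r/4$. A cell containing a class-$r$ grid point thus lies in $W_r$, and there are at most $8\Lambda t/b$ such cells.

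In each of them, select one class-$r$ grid point $x^*$. Evaluate $F$ at $(x^*,z')$ for all $z'$ in a $b$-net of the ball with center $\tilde g(x^*)$ and radius $(3+L)\bar r$. This ball contains every class-$r$ ball $\mathcal B_q$ of the cell. Let $A_0$ use the Taylor polynomial at the nearest net point. Its error is at most $Cb^s$, and the cost for the class is at most $C\Lambda^{d+1}\Gamma(t,r,b)$.

*Step 4: the corrections.* Put $\eta_1=\min(\bar r,b)$ and $\eta_{j+1}=\eta_j/2$. Let $j_*$ be the first $j\ge1$ with $\eta_j\le a/\Lambda$. Then $j_*\le C\log n$, and $a/(2\Lambda)<\eta_j\le b$ for $2\le j\le j_*$.

For $j\ge1$, let $A_j(z)=T_{(\tau_q,z')}(\tau_q,z)$, where $z'$ is the nearest point of an $\eta_j$-net of $\mathcal B_q$. This costs at most $C(\bar r/\eta_j)^d$ evaluations and has error at most $C\eta_j^s$. There is one exception. If $\bar r>\ell$, then $A_0$ already has error at most $C\eta_1^s$, and we set $A_1=A_0$. In both cases, $|A_1-A_0|\le C\ell^s$ and the first correction costs at most $C$ evaluations.

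Use the rates
$$\mu_1=1/\ell,\qquad \mu_j=\Lambda^2Nt\,\eta_j^{2s}\quad(j\ge2).$$
All evaluation points are determined by the data and the coins, so this is a one-batch estimator.

*Step 5: risk and cost.* In Lemma 1 we may take
$$\beta_q=C(a/\Lambda)^s\le\frac{C\delta}{\Lambda t},\qquad V_q=C\ell^{2s+1}+\frac{Cj_*}{\Lambda^2Nt}.$$
Sum over the steps of each class and then over the classes, noting that $H\ell^{2s+1}=1/N$. This gives $\sum_q\Delta_q\beta_q\le C\delta$ and $\sum_q\Delta_qV_q\le C/N$. The risk is therefore at most $C/N$.

The first corrections have total expected cost at most $CH/\ell=CM_W$. For a given class and $j\ge2$, the expected cost is at most
$$Ct\mu_j(\bar r/\eta_j)^d=C\Lambda^{d+2}\Gamma(t,r,\eta_j)\le C\Lambda^{2d+2}Q(t,r),$$
by (10) and the range of $\eta_j$. There are at most $C(\log n)^2$ pairs of a class and a level. Adding the costs of Step 3 and using (10) and (12) proves (a).

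#### Part (b)

We apply Lemma 2 with $\delta=N^{-1/2}$. A side without a window is free. A side with a window is signed, since the window contains fewer than $N$ design points once its far end is removed. The constant $c_*$ will be chosen last, and no other constant depends on it.

*Step 1: choosing the construction for a window.* Suppose first that $m\le4c_*M_W$. For small $c_*$ this implies $M_W\ge1$. Use the plain construction with $J=\lfloor\sqrt{M_W}\rfloor^2\ge M_W/4$. Then (9) gives $\|u'\|_s\le C\kappa$, and $m\le J/500$ if $c_*$ is small.

Otherwise $m\le2c_*(\log n)^{-d/2}Q_W$. By (4) and (10), we can choose $t\ge t_*$, $r$ and $\eta\in[a(t),b(t)]$ such that
$$|\{x\in W:\rho(x)\ge r\}|\ge t,\qquad \Gamma(t,r,\eta)\ge Q_W/2 .$$
Put $J_0=Nt^2\eta^{2s}$. Then $1\le J_0\le\min(t/\eta,M_W)$, and
$$4c_*M_W<m\le4c_*J_0\,(r/\eta)^d(\log n)^{-d/2}. \tag{13}$$
In particular $\eta<r$. Also $\eta\le t\le H$. Steps 2 and 3 treat a window of this second type.

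*Step 2: displacements that the data cannot resolve.* For a closed dyadic subinterval $I$ of $W$, put $\rho_I=\max_I\rho$. Take the maximal $I$ for which $\rho_I\ge|I|^{s+1}$. These intervals cover $W$ and have disjoint interiors. If $I\ne W$, maximality gives
$$\rho_I<(2|I|)^{s+1}. \tag{14}$$
Since $\rho\ge n^{-1/2}$, there are at most $2n$ of them. Keep those that meet $\{\rho\ge r\}$. Their total length is at least $t$. Each has length at least $\eta/2$, by (14) and $\eta<r\le1$ if $I\ne W$, and by $\eta\le H$ if $I=W$.

For each kept $I$, choose an admissible $v$ with $\rho_I/2\le\max_I|v|\le\rho_I$. Applying Markov's polynomial inequality to a Taylor polynomial of $v$ gives
$$\max_I|v'|\le C(\rho_I/|I|+|I|^s)\le C\rho_I/|I| .$$
Hence $|v|\ge\rho_I/4$ on a subinterval $I'\subset I$ of length $2c_1|I|$, for a constant $c_1>0$. Let $I''$ be the middle half of $I'$.

If $I=W$, put $v_I=v$. Otherwise put $v_I=\rho_I\chi_I/4$, where $0\le\chi_I\le1$ is a rescaled fixed smooth bump, supported inside $I'$ and equal to one on $I''$. In both cases $|v_I|\le|v|$. Using (14) in the second case, we obtain
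$$\sum_iv_I(x_i)^2\le1,\qquad |v_I|\ge r/4\ \text{ on }I'',\qquad \|v_I\|_{s+1}\le C. \tag{15}$$

*Step 3: signs hidden in a thin tube.* Each $I''$ contains $\lfloor2|I|/\eta\rfloor\ge|I|/\eta$ non-overlapping pieces of length $c_1\eta/2$. There are thus at least $t/\eta$ pieces. Put $J=\lfloor\sqrt{J_0}\rfloor^2\ge J_0/4$, and form $J$ disjoint groups of $\lfloor t/(\eta J)\rfloor\ge t/(2\eta J)$ pieces each.

Let $\phi_j$ be a sum of identical rescaled bumps, one inside each piece of group $j$, normalized so that $\int\phi_j=\delta/\sqrt J$. The bumps have height at most $C\delta\sqrt J/t\le C\eta^s$.

Take $\Psi(z)=\psi(z/\eta)$, where $\psi$ is a fixed smooth function equal to one for $|z|\le1$ and zero for $|z|\ge2$. On this side,
$$|u|\le\kappa\delta\sqrt J\le t\eta^s\le\eta,$$
so $\Psi(u(x)\mathbf e)=1$, as (8) requires. By scaling and disjointness of the supports, the function $u'(x)\Psi(z)$ has $\|\cdot\|_s$-norm at most $C\kappa$.

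*Step 4: the random base curve.* Put $g_0=\sum_I\xi_Iv_I$, where the sum is over the kept intervals of all windows of the second type. The $\xi_I$ are independent $N(0,\varsigma^2I_d)$ vectors with $\varsigma^2=c_2\kappa^2/\log n$. There are at most $4n$ of them. For small $c_2$, therefore, $\max_I|\xi_I|\le\kappa$ with probability at least $15/16$.

Apart from at most two functions with $I=W$, the $v_I$ have disjoint supports. On the event just described, (15) thus gives $\|g_0\|_{s+1}\le C\kappa$. Since $s\ge1$, the substitution $z\mapsto z-g_0(x)$ increases $\|\cdot\|_s$ by at most a constant factor. Hence (8) satisfies $\|F\|_s\le C\kappa$ and $|g(0)|\le C\kappa$. Fix $\kappa$ small enough that (II) follows.

*Step 5: the batch misses the tube.* Run a one-batch estimator on $y^0$. Its evaluation points are functions of $y^0$ and its random numbers only. This is the one place where the one-batch restriction is used.

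In a window of the second type, a point $(x,z)$ can hit only if $x\in I''$ for a kept $I$ and $|z-g_0(x)|\le2\eta$. Condition on $y^0$, the random numbers, and all coefficients other than $\xi_I$. Then $\xi_I$ is Gaussian with covariance
$$\Big(\varsigma^{-2}+\sigma^{-2}\sum_iv_I(x_i)^2\Big)^{-1}I_d\ \succeq\ \frac{c}{\log n}\,I_d .$$
Since $|v_I(x)|\ge r/4$, the conditional probability of a hit is at most $C(\eta/r)^d(\log n)^{d/2}$.

By (13), the expected number of hits in this window is at most $Cc_*J$. For small $c_*$, Markov's inequality bounds the probability of more than $J/500$ hits by $1/32$. There are at most two windows, so Lemma 2 applies and gives $R_m^{\rm bat}\ge\kappa^2/(4N)$. ∎

### A.4 Proof of Corollary 1 and the Examples

Constants in this section may also depend on the fixed design parameters and on $\epsilon$.

In each of the three designs, take $N=\lfloor\epsilon n\rfloor$ with fixed $0<\epsilon\le1/2$. Then $h_N\asymp1$ and every window has $H\asymp1$. Theorem 1 gives $e_{\rm seq}=1/(2s+1)$, and $M_W\asymp n^{1/(2s+1)}$.

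Suppose that $Q_W\asymp n^{e}$ for every window and every such $\epsilon$. Then
$$e_{\rm bat}=\max\{1/(2s+1),\,e\}.$$
Indeed, the upper bound is Theorem 2(a). For the lower bound, if $R_m^{\rm bat}\le C'/n$, apply Theorem 2(b) with $\epsilon<c/C'$. If $e<1/(2s+1)$, the logarithmic term in Theorem 2(a) is $o(M_W)$. It remains to compute $e$.

**Corollary 1.** Put
$$h_0=n^{-1/(2s+2+\alpha)},\qquad w(x)=\{n\max(x,h_0)^{\alpha-1}\}^{-1/(2s+3)}\le h_0 .$$
We claim that $\rho(x)\asymp w(x)^{s+1}$ for large $n$. At $x=0$ this is the degenerate-design rate of Gaïffas (2005).

Write $w=w(x)$. An interval $[p,p']\subset[0,1]$ contains $n(p'^\alpha-p^\alpha)+O(1)$ design points. So at most $Cw^{-2s-2}$ points lie within $w$ of $x$. A bump centered at $x$, with half-width $w$ and height $cw^{s+1}$, is therefore admissible.

Conversely, take an interval of length $w$ in $[0,1]$ containing $x$, and divide it into $2\lceil s\rceil+1$ equal parts. Each part contains at least $cw^{-2s-2}$ design points. An admissible $v$ is thus $O(w^{s+1})$ at some point of each part. Alternate parts supply $\lceil s\rceil+1$ such points, separated by $cw$. Lagrange interpolation of the Taylor polynomial of $v$ at $x$ now gives $|v(x)|\le Cw^{s+1}$. This proves the claim.

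Since $w(\cdot)$ is nonincreasing, $Q_W\asymp\sup_{t_*\le t\le H}Q(t,w(t)^{s+1})$. This function of $t$ increases up to $h_0$, where $h_0>t_*$ for large $n$, and it is a multiple of a power of $t$ beyond $h_0$. Hence
$$Q_W\asymp Q(h_0,h_0^{s+1})+Q\big(1,n^{-(s+1)/(2s+3)}\big).$$

For $d\le2s$, the exponents of $n$ in the two terms are
$$\frac1{2s+1}\Big\{1+\frac{d(\alpha-\alpha_*)}{2s+2+\alpha}\Big\}\qquad\text{and}\qquad\frac{d+1}{2s+1}-\frac{d(s+1)}{2s+3}.$$
The second is less than $1/(2s+1)$, because $(s+1)(2s+1)>2s+3$ for $s\ge1$. This proves (5) and the statement that follows it.

For $d>2s$, the two exponents are the last two entries of (6). The final assertion of the corollary follows from (5), (6) and $\alpha_*>2s^2$.

**Example 1.** An admissible $v$ satisfies $|v(j/K)|\le(2K/n)^{1/2}\le CK^{-s-1}$. Interpolation at $\lceil s\rceil+1$ neighboring times gives $\rho\le CK^{-s-1}$ everywhere. Bumps between consecutive times give $\rho\ge cK^{-s-1}$ on the middle half of each interval between them. Hence $Q_W\asymp Q(1,K^{-s-1})$, and $e=e_\infty-\gamma d(s+1)$.

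**Example 2.** A fixed bump in the gap shows that $\rho\ge c$ on a fixed neighborhood of $x_0$. Since $\rho\le1$, we have $Q_W\asymp Q(1,1)$, and $e=e_\infty$. Finally, $h_1\ge c$, so Theorem 1 gives $R_1^{\rm seq}\ge c$. ∎
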